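# Strongly consistent model selection in regression without a finite error variance

Claude

*Autonomous unpublished manuscript*

## Summary

Rao & Wu (1989) proved that penalized least squares is strongly consistent for model selection when the errors are independent and identically distributed with a finite third moment. We extend their theorem to errors of infinite variance and obtain necessary and sufficient conditions. For their range of penalties, and a design that has an intercept, grows polynomially and satisfies a leverage condition, overfitting almost surely ceases under every nondegenerate error distribution. Under a further monotonicity condition, a single series decides whether underfitting ceases too.

Two results hold when the eigenvalues of $X_n'X_n$ are of order $n$. First, given an intercept, a nonzero slope and regressors with bounded empirical moments of some order above two, BIC is strongly consistent if and only if $E\{|\varepsilon|(\log^+|\varepsilon|)^{1/2}\}<\infty$. Secondly, for $1\le p<2$, a penalty succeeds for all designs with this eigenvalue property and all centred errors with a finite $p$th moment if and only if it lies between constant multiples of $n^{2/p-1}$ and $n^{2-2/p}$. Such a penalty exists exactly when $p\ge4/3$.

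*Some key words:* BIC; Infinite variance; Linear regression; Self-normalized sum; Strong consistency; Variable selection.

## 1. Introduction

Let the observations follow the linear model
$$Y_n=X_n\beta+E_n, \tag{1·1}$$
in which $\beta$ has a fixed dimension $m\ge2$ and the rows of $X_n$ are the first $n$ terms of a nonrandom sequence $x^{(1)},x^{(2)},\ldots$. The components $\varepsilon_1,\ldots,\varepsilon_n$ of $E_n$ are independent copies of a nondegenerate variable $\varepsilon$. No moment of $\varepsilon$ is assumed to exist unless this is stated. The order $k_0$ of $\beta$ is the least $k\ge1$ such that $\beta_i=0$ for all $i>k$.

Write $S_k$ for the residual sum of squares on the first $k$ columns, and $\hat\sigma^2=S_m/(n-m)$. Given a penalty $C_n>0$, let $\hat k_n$ be the smallest minimizer over $1\le k\le m$ of
$$S_k+k\hat\sigma^2C_n\qquad\text{or}\qquad n\log(S_k/n)+kC_n. \tag{1·2}$$
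Every statement about $\hat k_n$ applies to both criteria. The second, with $C_n=\log n$, is BIC.

Rao & Wu (1989, Theorems 3·1 and 3·2) showed that $\hat k_n\to k_0$ almost surely if, for positive constants $a_1,a_2,\delta$ and all large $n$,
$$a_1n\le\lambda_{\min}(X_n'X_n)\le\lambda_{\max}(X_n'X_n)\le a_2n, \tag{1·3}$$
$$C_n/n\to0,\qquad C_n/\log\log n\to\infty, \tag{1·4}$$
$$E(\varepsilon)=0,\qquad E|\varepsilon|^3<\infty,\qquad \sum_{i\le n}\|x^{(i)}\|^3=O\{n^{3/2}(\log n)^{-1-\delta}\}. \tag{1·5}$$
The last requirement is their (3·2), in the form used in their Lemma 3. Strong consistency of such criteria has also been studied for:

| Setting | Source |
|---|---|
| stochastic and nonstationary regressors | Pötscher (1989) |
| penalties chosen from the data | Bai, Rao & Wu (1999) |
| long-range dependent errors | Ing & Wei (2006) |
| $C_n=2c\log\log n$ with $c>1$ | Suzuki (2010) |
| many responses and regressors | Bai, Fujikoshi & Hu (2018) |

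These works assume at least a finite, or conditionally finite, error variance. For heavier tails, Chen, Zhu & Fang (1996) treat almost sure convergence of the weighted sums arising in least squares, and Knight (1989) proves weak consistency of AIC in autoregression. Wu & Zen (1999) replace least squares by M-estimation. We know of no earlier characterization of the strong consistency of (1·2) under infinite variance.

This paper gives such characterizations. Theorem 3·1 contains the two theorems of Rao & Wu and, for models with an intercept, gives an exact test for each error distribution. Theorem 3·2 needs no intercept and gives an exact test for each design over a moment class. Both assume (1·4) and the growth and leverage conditions of §2. Theorem 3·3 assumes only (1·3) of the design. It shows that, for $1\le p<2$, the penalties that succeed for all such designs and all centred errors with $E|\varepsilon|^p<\infty$ are precisely those with
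$$n^{2/p-1}=O(C_n),\qquad C_n=O(n^{2-2/p}). \tag{1·6}$$
Selection among all subsets is treated in §4.

## 2. Preliminaries

Let $1_n$ be the vector of ones, and $P_k$ the orthogonal projection onto the span of the first $k$ columns of $X_n$. Let $h_{n1},\ldots,h_{nn}$ be the diagonal elements of $P_m$. Put
$$A_n=X_n'X_n,\qquad V_n^2=\sum_{i\le n}(\varepsilon_i-\bar\varepsilon_n)^2,\qquad s_n^2=V_n^2/n,\qquad c_n=\inf_{l\ge n}C_l,$$
where a bar denotes an arithmetic mean. The letters $K$ and $c$ denote positive constants that may change from line to line.

Two conditions will be used, each for large $n$ only. The first is
$$\det A_n>0,\qquad \operatorname{tr}A_n=O(n^\kappa)\ \text{ for some }\kappa. \tag{2·1}$$
The second is
$$n^{-r/2}\sum_{i:\,nh_{ni}>L}(nh_{ni}/c_n)^{q/2}\le\psi_n \tag{2·2}$$
for some $L\ge0$, $q\ge r\ge2$ and nonincreasing $\psi_n$ with $\sum\psi_n/n<\infty$. If $r>2$, condition (2·2) also requires $E|\varepsilon|^r<\infty$. If $r=2$, it requires nothing of the errors.

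Given (1·4), condition (2·2) holds in each of the following cases.

(a) $\sum(nc_n)^{-1}<\infty$, for any design. Take $q=r=2$ and use $\sum_ih_{ni}=m$.

(b) $\max_ih_{ni}=O(1/n)$. The sum is empty for large $L$.

(c) Condition (1·3) holds, $C_n\ge\log n$, and $\sum_{i\le n}\|x^{(i)}\|^q=O(n)$ for some $q>2$. Take $r=2$ and use $nh_{ni}\le\|x^{(i)}\|^2/a_1$.

(d) Conditions (1·3) and (1·5) hold. Take $q=r=3$ and use the same bound.

The theorems rest on three lemmas.

**Lemma 1.** *Let $\xi_1,\ldots,\xi_N$ be martingale differences whose conditional variances are bounded by constants $\sigma_i^2$, where $\sum\sigma_i^2\le v$. For $q\ge2$ and $t>0$, with $K$ depending only on $q$,*
$$\operatorname{pr}\Big(\max_{n\le N}\Big|\sum_{i\le n}\xi_i\Big|>t\Big)\le Ke^{-t^2/(Kv)}+Kt^{-q}\sum_{i\le N}E|\xi_i|^q.$$

**Lemma 2.** *Let $L\ge0$ and $q\ge r\ge2$, and suppose that either $r=2$ or $E|\varepsilon|^r<\infty$. Let $2\le N\le M\le2N$, let $w_1,\ldots,w_M$ be constants with $\sum w_i^2\le2N$, and put $T_n=\sum_{i\le n}w_i(\varepsilon_i-\bar\varepsilon_n)$. For $t>0$,*
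$$\operatorname{pr}\big(|T_n|>tV_n\text{ for some }n\in[N,M]\big)\le Ke^{-t^2/K}+Kt^{-q}N^{-r/2}\sum_{i:\,w_i^2>L}|w_i|^q,$$
*where $K$ depends only on $L,q,r$ and the distribution of $\varepsilon$.*

**Lemma 3.** *Under (1·4), (2·1) and (2·2), almost surely,*
$$\|P_m(E_n-\bar\varepsilon_n1_n)\|^2=o(C_ns_n^2).$$

Lemma 1 is an inequality of the type due to Fuk (1973); we prove the form needed by Lindeberg's replacement method. Lemma 2 uses the martingale of sampling without replacement, which Waudby-Smith & Ramdas (2020) and Barber (2024) apply to bounded variables, and an exponential supermartingale of the kind used by Bercu & Touati (2008). The use of $\log\det A_n$ to measure the growth of the design is familiar from Lai & Wei (1982).

*Proof of Lemma 1.* For $q=2$ use Doob's inequality. Otherwise we may suppose that the $q$th moments are finite and that $t^2\ge v$. Put $f(x)=(x-t/2)_+^q$ and $U_i=\xi_1+\cdots+\xi_i$. Take centred normal variables $Z_i$ with variances $2^{q-1}\sigma_i^2$, independent of each other and of the martingale.

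Fix $i$ and let $g(x)=Ef(x+Z_{i+1}+\cdots+Z_N)$. Then $g''$ is nonnegative and nondecreasing, and $g''(x+y)\le2^{q-2}g''(x)+K|y|^{q-2}$. By Taylor's formula,
$$\tfrac12g''(x)y_+^2\le g(x+y)-g(x)-g'(x)y\le2^{q-3}g''(x)y^2+K|y|^q.$$
At $x=U_{i-1}$, use the upper bound with $y=\xi_i$ and the lower bound with $y=Z_i$. This gives
$$Eg(U_i)\le Eg(U_{i-1}+Z_i)+KE|\xi_i|^q.$$
Summing over $i$, we get $Ef(U_N)\le Ef(\sum Z_i)+K\sum E|\xi_i|^q$. The normal term is at most $Kt^qe^{-t^2/(Kv)}$. As $f$ is convex, Doob's inequality gives $\operatorname{pr}(\max U_n>t)\le(2/t)^qEf(U_N)$. The same argument applies to $-\xi_i$. □

*Proof of Lemma 2.* Put $e_i=\varepsilon_i-\bar\varepsilon_i$ and $\eta_i=e_i/V_i$, with $0/0=0$. For $i\ge2$, direct calculation gives
$$V_i^2-V_{i-1}^2=\frac{i}{i-1}e_i^2,\qquad T_i-T_{i-1}=(w_i-\bar w_{i-1})e_i. \tag{2·3}$$
Let $\mathcal G_i$ be generated by the unordered sample $\{\varepsilon_1,\ldots,\varepsilon_i\}$ and by $\varepsilon_{i+1},\varepsilon_{i+2},\ldots$. These $\sigma$-fields decrease, $V_i$ is $\mathcal G_i$-measurable and $\eta_i$ is $\mathcal G_{i-1}$-measurable. Given $\mathcal G_i$, the variable $\varepsilon_i$ is a uniform draw from the sample. Hence
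$$|\eta_i|\le1,\qquad E(\eta_i\mid\mathcal G_i)=0,\qquad E(\eta_i^2\mid\mathcal G_i)\le1/i. \tag{2·4}$$

Next, $V_i^2\ge\frac12\sum_{l\le i/2}(\varepsilon_{2l}-\varepsilon_{2l-1})^2$ and $E\exp\{-\frac12(\varepsilon_2-\varepsilon_1)^2\}<1$. Markov's inequality therefore gives $\operatorname{pr}(V_i^2\le ci)\le e^{-ci}$ for some $c>0$ and all large $i$. It follows that
$$\liminf s_n>0\ \text{ almost surely},\qquad E|\eta_i|^q\le E|\eta_i|^r\le Ki^{-r/2}. \tag{2·5}$$
The last bound comes from (2·4) if $r=2$, and from $E|e_i|^r\le2^rE|\varepsilon|^r$ if $r>2$.

Split the weights into those with $i\le N/2$ and the rest. Reversing the order of $\varepsilon_1,\ldots,\varepsilon_N$ moves the first group to indices above $N/2$, and leaves $\bar\varepsilon_n$ and $V_n$ unchanged for $n\ge N$. It is thus enough to treat weights that vanish for $i\le N/2$. Then $|\bar w_{i-1}|\le2$, and we can write
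$$w_i-\bar w_{i-1}=b_i+b_i^*,\qquad b_i^*=w_iI(w_i^2>L),\qquad |b_i|\le B=L^{1/2}+2,$$
with both parts zero for $i\le N/2$. By (2·3), $T_n=\sum_{i\le n}b_ie_i+\sum_{i\le n}b_i^*e_i$.

Since $V_1=0$ and $V_l$ is nondecreasing,
$$\Big|\sum_{i\le n}b_i^*e_i\Big|=\Big|\sum_{l=2}^n(V_l-V_{l-1})\sum_{i=l}^nb_i^*\eta_i\Big|\le2V_n\max_{l\le M}\Big|\sum_{i=l}^Mb_i^*\eta_i\Big|.$$
Taken in decreasing order of $i$, the variables $b_i^*\eta_i$ satisfy Lemma 1 with $v=4$. By (2·5), this part of $T_n$ obeys the required bound.

For the other part, mark some indices in $[N,M]$ as follows. Mark $M$. After marking $u$, mark the largest $n\ge N$ with $V_n<V_u/2$, if there is one. The event that $u$ is marked belongs to $\mathcal G_u$. For consecutive marks $u'<u$,
$$\sum_{u'<i\le u}\frac{i}{i-1}\eta_i^2\ge\frac{V_u^2-V_{u'}^2}{V_u^2}>\frac34.$$
The corresponding sum over $N<i\le M$ has expectation at most $1$, by (2·4). So the expected number of marks is less than $3$.

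Fix $u$ and condition on $\mathcal G_u$, with $V_u>0$. The variables $\xi_i=b_ie_i/V_u$, for $i=u,u-1,\ldots$, are martingale differences. By (2·3) and (2·4),
$$\sum\xi_i^2\le B^2,\qquad\sum E(\xi_i^2\mid\mathcal G_i)\le4B^2.$$
Because $e^{x-x^2/2}\le1+x+x^2/2$, the process
$$\exp\Big[\sum_{i=l}^u\big\{\theta\xi_i-\tfrac12\theta^2\xi_i^2-\tfrac12\theta^2E(\xi_i^2\mid\mathcal G_i)\big\}\Big]$$
is a supermartingale as $l$ decreases. Its maximal inequality, with $\theta=\pm t/(20B^2)$, yields
$$\operatorname{pr}\Big(\max_l\Big|\sum_{i=l}^u\xi_i\Big|>t/4\ \Big|\ \mathcal G_u\Big)\le2e^{-t^2/(160B^2)}. \tag{2·6}$$

Suppose that $|\sum_{i\le n}b_ie_i|>tV_n$ for some $n\in[N,M]$, and let $u$ be the smallest mark with $u\ge n$. Then $V_n\ge V_u/2>0$, so the event in (2·6) occurs. Multiplying (2·6) by the indicator that $u$ is marked, taking expectations and summing over $u$, we bound the probability of this by $6e^{-t^2/(160B^2)}$. □

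*Proof of Lemma 3.* Divide the large integers into the intervals
$$I_l=\{n:2^l\le nc_n\det A_n<2^{l+1}\}.$$
The three factors are nondecreasing. On a nonempty interval $I_l=[N,M]$ we therefore have $M\le2N$, $c_M\le2c_N$ and $\det A_M\le2\det A_N$. For $n\in I_l$, the eigenvalues of $A_n^{-1}A_M$ are at least $1$ and have product at most $2$. Thus $A_n^{-1}\le2A_M^{-1}$.

Let $T_{jn}$ be the sum in Lemma 2 with $w_i$ equal to the $j$th component of $M^{1/2}A_M^{-1/2}x^{(i)}$. These weights satisfy $\sum w_i^2=M$ and $w_i^2\le Mh_{Mi}$, and
$$\|P_m(E_n-\bar\varepsilon_n1_n)\|^2\le\frac2M\sum_{j=1}^mT_{jn}^2\qquad(n\in I_l).$$
Fix $\delta>0$ and apply Lemma 2 with $t^2=\delta c_M$. By (2·2), the left side exceeds $4m\delta c_ns_n^2$ somewhere on $I_l$ with probability at most
$$Ke^{-\delta c_M/K}+K\delta^{-q/2}\psi_M.$$
By (1·4) and (2·1), $nc_n\det A_n$ grows at most polynomially, so $M\ge2^{cl}$. Hence $c_M/\log l\to\infty$, and the first term is summable in $l$. The second is summable by Cauchy's condensation test. The Borel–Cantelli lemma completes the proof, since $\delta$ is arbitrary and $c_n\le C_n$. □

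## 3. The criteria for nested models

We first record two consequences of $\hat k_n=k$, valid for $n\ge2m$:
$$S_k-S_l\le2(l-k)C_nS_k/n\qquad(l>k), \tag{3·1}$$
$$S_{k-1}-S_k\ge C_nS_m/n\qquad(k\ge2). \tag{3·2}$$
They are immediate for the first criterion in (1·2), and follow from $1-1/x\le\log x\le x-1$ for the second.

For $k_0\ge2$, let $d_n$ be the squared distance of column $k_0$ of $X_n$ from the span of the preceding columns. Under (1·3), $a_1n\le d_n\le a_2n$. We say that the model has an intercept if its first column is $1_n$.

**Theorem 3·1.** *Assume (1·4), (2·1) and (2·2). Suppose that the model has an intercept, or else that*
$$n\bar\varepsilon_n^2=o(C_ns_n^2)\quad\text{almost surely}. \tag{3·3}$$

(i) *Almost surely, $\hat k_n\le k_0$ for all large $n$.*

(ii) *For $k_0\ge2$, $\hat k_n$ is strongly consistent for every $\beta$ of order $k_0$ if and only if $C_ns_n^2/d_n\to0$ almost surely.*

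(iii) *Let $k_0\ge2$, and let $d_n/C_n$ lie between positive constant multiples of a nondecreasing sequence $g_n\to\infty$. For each $\beta$ of order $k_0$, $\operatorname{pr}(\hat k_n\to k_0)$ equals $1$ if*
$$\sum_n\operatorname{pr}(\varepsilon^2\ge ng_n)<\infty, \tag{3·4}$$
*and equals $0$ otherwise.*

*Proof.* Put $R_n=E_n-\bar\varepsilon_n1_n$ if there is an intercept, and $R_n=E_n$ otherwise. Replacing $E_n$ by $R_n$ changes none of $S_1,\ldots,S_m$. Lemma 3, with (3·3) in the second case, gives $\|P_mR_n\|^2=o(C_ns_n^2)$ and $\|R_n\|^2\sim ns_n^2$ almost surely. As $C_n=o(n)$,
$$S_m\sim ns_n^2,\qquad S_{k_0}-S_m=o(C_ns_n^2). \tag{3·5}$$
For $k>k_0$ it follows that $S_{k_0}-S_k=o(\hat\sigma^2C_n)$ and $n\log(S_{k_0}/S_k)=o(C_n)$. This proves (i).

For $k_0\ge2$, projection by $P_{k_0}-P_{k_0-1}$ gives
$$(S_{k_0-1}-S_{k_0})^{1/2}=|\beta_{k_0}|d_n^{1/2}+o(C_n^{1/2}s_n). \tag{3·6}$$
If $C_ns_n^2/d_n\to0$, then
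$$(S_{k_0-1}-S_{k_0})/(C_ns_n^2)\to\infty. \tag{3·7}$$
By (3·5) and (3·7), for $k<k_0$ and large $n$,
$$S_k-S_{k_0}>m\hat\sigma^2C_n,\qquad n\log(S_k/S_{k_0})\ge n\log(1+2mC_n/n)>mC_n.$$
Hence $\hat k_n\to k_0$. Conversely, (3·2), (3·5) and (3·6) show that, almost surely on the event $\hat k_n\to k_0$,
$$\limsup C_ns_n^2/d_n\le\beta_{k_0}^2. \tag{3·8}$$
The left side does not involve $\beta$, so letting $\beta_{k_0}\to0$ along a sequence proves (ii).

For (iii) we use a theorem of Feller (1946). Let $\zeta_i\ge0$ be independent and identically distributed with infinite mean, let $b_n/n$ be positive and nondecreasing, and let $\sum\operatorname{pr}(\zeta_1\ge b_n)<\infty$. Then $\sum_{i\le n}\zeta_i=o(b_n)$ almost surely. Under (3·4) this theorem, or the strong law if $E(\varepsilon^2)<\infty$, gives $s_n^2=o(g_n)$. So (ii) applies.

If the series diverges then, its terms being nonincreasing, for every integer $j\ge1$,
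$$\sum_n\operatorname{pr}(\varepsilon^2\ge jng_n)\ge\sum_n\operatorname{pr}(\varepsilon^2\ge jng_{jn})=\infty.$$
Thus $\limsup\varepsilon_n^2/(ng_n)=\infty$ almost surely. Since $V_n^2\ge\frac12(\varepsilon_n-\varepsilon_1)^2$, (3·8) fails almost surely. □

Under (1·3)–(1·5), case (d) of §2 applies, (3·3) follows from the law of the iterated logarithm, and $C_ns_n^2/d_n\to0$. Theorem 3·1 therefore contains Theorems 3·1 and 3·2 of Rao & Wu.

Condition (3·3) also holds whenever $\sum\varepsilon_i/(\sum\varepsilon_i^2)^{1/2}$ is bounded in probability, and so for all symmetric errors. Indeed, Giné & Mason (1998) showed that this ratio is then $O\{(\log\log n)^{1/2}\}$ almost surely.

**Corollary.** *Suppose that the model has an intercept, (1·3) holds and $k_0\ge2$.*

(i) *For $\alpha>0$ and $0<\gamma<1$, the penalty $C_n=\alpha n^\gamma$ gives strong consistency if and only if $E|\varepsilon|^{2/(2-\gamma)}<\infty$.*

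(ii) *If $\sum_{i\le n}\|x^{(i)}\|^q=O(n)$ for some $q>2$, then BIC is strongly consistent if and only if $E\{|\varepsilon|(\log^+|\varepsilon|)^{1/2}\}<\infty$.*

*Proof.* Use cases (a) and (c) of §2. The series (3·4) becomes $\sum\operatorname{pr}(|\varepsilon|\ge n^{1-\gamma/2})$ and $\sum\operatorname{pr}\{|\varepsilon|\ge n(\log n)^{-1/2}\}$, respectively. □

We now drop both the intercept and (3·3). Let $\mathcal M_p$ be the class of nondegenerate distributions with mean zero and a finite $p$th absolute moment. Put
$$\Delta_n=\|(P_m-P_{k_0})1_n\|^2.$$
This quantity lies in $[0,n]$, and measures how much the superfluous regressors help to fit a constant.

**Theorem 3·2.** *Let $1\le p<2$, and assume (1·4), (2·1) and (2·2) with $r=2$. Then $\hat k_n$ is strongly consistent for every error distribution in $\mathcal M_p$ and every $\beta$ of order $k_0$ if and only if*
$$\Delta_nn^{2/p-2}=O(C_n),\qquad C_nn^{2/p-1}=O(d_n), \tag{3·9}$$
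*the second condition being omitted when $k_0=1$. If (3·9) fails, then even consistency in probability fails for some distribution in $\mathcal M_p$.*

*Proof.* Assume (3·9). The Marcinkiewicz–Zygmund strong law gives $\bar\varepsilon_n=o(n^{1/p-1})$ and $s_n^2=o(n^{2/p-1})$ almost surely. With $R_n=E_n-\bar\varepsilon_n1_n$, Lemma 3 and (2·5) yield
$$|S_m^{1/2}-V_n|\le\|P_mR_n\|+n^{1/2}|\bar\varepsilon_n|=o(V_n),$$
$$(S_{k_0}-S_m)^{1/2}\le\|P_mR_n\|+\Delta_n^{1/2}|\bar\varepsilon_n|=o(C_n^{1/2}s_n).$$
This is (3·5). If $k_0\ge2$, then $C_ns_n^2$ and $n\bar\varepsilon_n^2$ are both $o(d_n)$, while
$$(S_{k_0-1}-S_{k_0})^{1/2}\ge|\beta_{k_0}|d_n^{1/2}-\|P_mR_n\|-n^{1/2}|\bar\varepsilon_n|.$$
This gives (3·7), and consistency follows as before.

Necessity is proved by two constructions. Apart from the full rank of $X_n$, each uses only the hypothesis stated at its start.

First, suppose that $\Delta_nn^{2/p-2}/(1+C_n)$ is unbounded. For integers $n_1<n_2<\cdots$ to be chosen, put $\pi_l=2^{-l}/n_l$ and $u_l=2^{-l}\pi_l^{-1/p}$. Take independent variables $\zeta_0,\zeta_1,\ldots$, where $\zeta_0$ is a random sign and, for $l\ge1$, $\zeta_l$ equals $u_l$ with probability $\pi_l$ and $0$ otherwise. As $\|\zeta_l\|_p=2^{-l}$, the distribution of
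$$\varepsilon=\zeta_0+\sum_{l\ge1}(\zeta_l-E\zeta_l)$$
belongs to $\mathcal M_p$. Put $B_l=1+u_1+\cdots+u_{l-1}$ and $\mu_l=\sum_{j\ge l}E\zeta_j$, so that $4^{-l}n_l^{1/p-1}\le\mu_l\le1$.

Let $n=n_l$, and let $\Xi_n$ be the error vector obtained by keeping only the terms of index below $l$. Its components are independent, centred and bounded by $B_l$, so $E\|P_m\Xi_n\|^2\le mB_l^2$. The probability that some $\zeta_j$ with $j\ge l$ is nonzero in the first $n$ errors is at most $2^{1-l}$. Hence, with probability at least $1-2^{1-l}-m/l^2$,
$$E_n=\Xi_n-\mu_l1_n,\qquad\|P_m\Xi_n\|\le lB_l.$$
On this event,
$$S_{k_0}\le4nB_l^2,\qquad(S_{k_0}-S_m)^{1/2}\ge4^{-l}(\Delta_nn^{2/p-2})^{1/2}-lB_l.$$
Since $B_l$ depends only on $n_1,\ldots,n_{l-1}$, we can choose $n_l$ so that the last expression exceeds $(8mC_n)^{1/2}B_l$. Then (3·1) fails for $k=k_0$. Thus $\operatorname{pr}(\hat k_{n_l}=k_0)\to0$.

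Secondly, suppose that $k_0\ge2$ and that both $C_n$ and $C_nn^{2/p-1}/d_n$ tend to infinity along a subsequence. From it choose increasing $n_l\ge2^l$ at which the latter ratio is at least $8^l$. Let $\varepsilon$ be symmetric, with $|\varepsilon|$ placing mass $1/n_l$ at $2^{-l}n_l^{1/p}$ for each $l\ge1$ and any remaining mass at zero. Then $E|\varepsilon|^p=\sum2^{-lp}<\infty$.

Symmetry and exchangeability give $E(\|P_mE_n\|^2/\|E_n\|^2)\le m/n$. At $n=n_l$, with probability at least $1-e^{-1}-0.1>\frac12$, we therefore have
$$\|E_n\|\ge2^{-l}n^{1/p},\qquad\|P_mE_n\|^2\le10m\|E_n\|^2/n.$$
Write $\omega=C_n\|E_n\|^2/n$. On this event $d_n\le2^{-l}\omega$, and so
$$S_{k_0-1}-S_{k_0}\le2(2^{-l}\beta_{k_0}^2+10m/C_n)\,\omega,\qquad C_nS_m/n\ge(1-10m/n)\,\omega.$$
For large $l$ this violates (3·2), whence $\operatorname{pr}(\hat k_{n_l}=k_0)<\frac12$. □

**Theorem 3·3.** *Let $1\le p<2$ and let $C_n$ be any positive sequence.*

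(i) *The estimator $\hat k_n$ is strongly consistent for every design satisfying (1·3), every $\beta$ and every error distribution in $\mathcal M_p$ if and only if (1·6) holds. In particular, no penalty has this property when $p<4/3$. When $p=4/3$, the penalties that have it are those of exact order $n^{1/2}$.*

(ii) *If only designs with an intercept are admitted, and $C_n$ is nondecreasing, the corresponding necessary and sufficient condition is*
$$\sum_n(nC_n)^{-1}<\infty,\qquad C_n=O(n^{2-2/p}). \tag{3·10}$$

*Proof.* For nondecreasing $C_n$, convergence of the series implies $C_n\ge c\log n$. So in both parts the stated conditions imply (1·4) and case (a) of §2. Sufficiency follows from Theorem 3·2, because $d_n\ge a_1n$, $\Delta_n\le n$, and $\Delta_n=0$ when there is an intercept.

Repeating the rows of a nonsingular $m\times m$ matrix gives a design satisfying (1·3), and any one prescribed column can be made equal to $1_n$. Take the first column to be $1_n$ and $k_0=m$. The second construction above then shows that $C_n=O(n^{2-2/p})$ is necessary in both parts. Take instead the last column to be $1_n$ and $k_0=m-1$, so that $\Delta_n\ge a_1n$. The first construction shows that $n^{2/p-1}=O(C_n)$ is necessary in (i).

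It remains to treat a nondecreasing $C_n=o(n)$ for which the series diverges. For $N=1,2,4,\ldots$ put
$$\rho_N=\lfloor N/\{100(1+C_{2N})\}\rfloor,$$
which tends to infinity. Let $J$ be the union of the integer intervals $(N,N+\rho_N]$. Set $w_i=(N/\rho_N)^{1/2}$ on each such interval, and $w_i=0$ outside $J$. Then $\sum_{n\in J}1/n=\infty$ by condensation, and $n/4\le\sum_{i\le n}w_i^2\le2n$ for large $n$.

Use $(w_i)$ as the second column. Form the other columns by repeating the rows of a nonsingular matrix of order $m-1$ whose first column consists of ones. For large $n$, the interval $[1,n]$ contains $n/5$ or more consecutive indices outside $J$. Hence $\|X_nz\|^2\ge cn\sum_{j\ne2}z_j^2$ for all $z$, and the triangle inequality then gives $nz_2^2\le K\|X_nz\|^2$. As $\operatorname{tr}A_n=O(n)$, (1·3) holds.

Let $k_0=1$ and define $T_n$ as in Lemma 2. Then
$$S_1=V_n^2,\qquad T_n^2=(S_1-S_2)\sum_{i\le n}(w_i-\bar w_n)^2.$$
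By (3·1), $\hat k_n=1$ implies $|T_n|\le2C_n^{1/2}V_n$. For large $n\in J$ we have $w_n-\bar w_{n-1}\ge10(1+C_n)^{1/2}-\sqrt2>8C_n^{1/2}$. By (2·3), for such $n$,
$$\hat k_{n-1}=\hat k_n=1\quad\text{implies}\quad|\eta_n|\le\tfrac12. \tag{3·11}$$

Take symmetric errors with $\operatorname{pr}(|\varepsilon|>x)=x^{-\alpha}$ for $x\ge1$, where $p<\alpha<2$, and put $W_n=\sum_{i\le n}\varepsilon_i^2$. On the event $H_n=\{\varepsilon_n^2>W_{n-1}\}$, for large $n$,
$$|\eta_n|\ge\{1-(2/n)^{1/2}\}/\sqrt2>\tfrac12.$$
The conditional probability of $H_n$ given $\varepsilon_1,\ldots,\varepsilon_{n-1}$ is $Q_n=W_{n-1}^{-\alpha/2}$. Since $W_n/n^{2/\alpha}$ has a stable limit law, $\operatorname{pr}(Q_n\ge c/n)\ge\frac12$ for some $c>0$ and all large $n$.

If $\sum_{n\in J}Q_n$ were almost surely finite, it would be bounded on some event $G$ of probability at least $\frac34$. This is impossible, since $E(Q_nI_G)\ge c/(4n)$ for large $n$. By Lévy's conditional Borel–Cantelli lemma, with positive probability $H_n$ occurs for infinitely many $n\in J$. In view of (3·11), $\hat k_n$ is not strongly consistent. □

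## 4. The case of arbitrary subsets

Now let $S_j$ denote the residual sum of squares for a set $j$ of columns, and $S_{(-i)}$ that for all columns except the $i$th. We consider three rules. Two of them minimize (1·2) over sets, with $S_j$ and $\operatorname{card}(j)$ in place of $S_k$ and $k$. The third retains variable $i$ when $S_{(-i)}-S_m>\hat\sigma^2C_n$. It is a scale-invariant form of the rule in §4 of Rao & Wu, and needs only $m+1$ fits.

If an intercept is kept in every model, only the indices $i\ge2$ are subject to selection. Let $d_{in}=1/(A_n^{-1})_{ii}$, and let $d_n^*$ be its minimum over the indices subject to selection.

**Theorem 4·1.** (i) *Assume (1·4), (2·1) and (2·2), and suppose that an intercept is kept in every model or that (3·3) holds. Each of the three rules is strongly consistent for all $\beta$ if and only if $C_ns_n^2/d_n^*\to0$ almost surely. If $d_n^*/C_n$ is of the exact order of a nondecreasing $g_n\to\infty$, this is equivalent to (3·4).*

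(ii) *When all variables are subject to selection, Theorem 3·3(i) holds for each of the three rules.*

*Proof.* Let $j_0$ be the true set, including any intercept that is always kept. As in the proof of Theorem 3·1, $S_m\sim ns_n^2$ and $S_j-S_m=o(C_ns_n^2)$ for every $j\supseteq j_0$. For each $i$ subject to selection,
$$(S_{(-i)}-S_m)^{1/2}=|\beta_i|d_{in}^{1/2}+o(C_n^{1/2}s_n).$$
This proves sufficiency for the third rule. If $j$ omits some $i\in j_0$, then $S_j\ge S_{(-i)}$, so $(S_j-S_{j_0})/(C_ns_n^2)\to\infty$. The comparisons following (3·5) and (3·7) prove sufficiency for the other two rules.

Conversely, let all components of $\beta$ equal $b\ne0$. Under any of the rules, correct selection forces $S_{(-i)}-S_m\ge C_nS_m/n$ for every $i$ subject to selection. Hence $\limsup C_ns_n^2/d_n^*\le b^2$, and $b$ is arbitrary. The equivalence with (3·4) was established in proving Theorem 3·1(iii).

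For (ii), condition (1·6), the Marcinkiewicz–Zygmund law and (2·5) give (3·3) and $C_ns_n^2=o(n)$, so (i) applies. For necessity, correct selection at $\beta=(1,\ldots,1,0)'$ forces (3·1) with $k=m-1$, and correct selection at $\beta=(1,\ldots,1)'$ forces (3·2) with $k=m$. These are the inequalities violated in the proof of Theorem 3·3(i). □

## 5. Some consequences for the choice of $C_n$

Assume (1·3), and suppose first that there is an intercept and $k_0\ge2$. A larger penalty then demands lighter tails. The choice $C_n=\alpha n^{0.9}$, used in the simulations of Rao & Wu, needs exactly a moment of order $20/11$. The choice $C_n=(\log n)^2$ needs exactly $E(|\varepsilon|\log^+|\varepsilon|)<\infty$. The penalty $\log n$ needs still less under the design condition of the Corollary, and Theorem 3·3(ii) shows that this design condition cannot simply be omitted.

Without an intercept, logarithmic penalties can fail even for bounded regressors. The mean of a skewed error may be brought to zero by rare large values that have not yet been observed. The sample errors then carry a shift, which a superfluous regressor can absorb. A penalty of order $n^{1/2}$ protects against this, and against underfitting, for all centred errors with a moment of order $4/3$.

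The threshold $4/3$ depends on estimating the scale from squared residuals. The unscaled rule of Rao & Wu retains variable $i$ when $S_{(-i)}-S_m>C_n$. For errors in $\mathcal M_p$ with $1<p<2$, Lemma 3 with penalty $(\log n)^2$ and the Marcinkiewicz–Zygmund law give $\|P_mE_n\|^2=o\{n^{2/p-1}(\log n)^2\}$ almost surely. That rule is therefore strongly consistent with $C_n=n^\gamma$ whenever $2/p-1<\gamma<1$, although it depends on the unit of measurement.

We have not determined the smallest admissible constant for penalties of exact order $\log\log n$ when the variance is infinite.
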